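\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}

\title{Three Numbers Determine the Value of Counterfactual\\ Annotations in Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual annotations can improve the reward model used in off-policy evaluation (OPE), but their bias and noise can also increase the error of the final estimate.
Xiang, Eshragh, Li, and Wang quantified this tradeoff with an exact formula for the mean squared error (MSE), a threshold for the first annotation, and four regimes of annotation value.
We give simpler, self-contained proofs of all three results under the original assumptions.
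The MSE formula follows from one use of the fact that a shift does not change a variance.
The local objective is then, by inspection, a weighted average of three fixed numbers with binomial weights.
The four regimes are the four ways in which three numbers can rise and fall.
The same argument gives the threshold for every batch size and applies to the coupled objective, one context-action pair at a time.
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), records collected under one policy are used to assess another.
Actions that the logging policy rarely takes are hard to assess, so one may ask an expert or a language model what reward they would have earned.
These counterfactual annotations enlarge the sample, but they can be biased and noisy.

Xiang et al.~\citep{xiang2026} determine when such annotations help a doubly robust estimator.
They express its mean squared error (MSE) in terms of the annotation counts (their Theorem~1).
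From this formula they derive their main characterization of annotation value: a first-annotation threshold and four regimes (their Theorems~3 and~4).
We prove this whole chain, starting from the definition of the estimator.

The original argument has several separate parts.
It quotes unbiasedness and a four-term variance decomposition, and then evaluates the terms.
The threshold comes from expanding and factoring a general finite difference of a rational function.
The regimes require a second expansion, by the quotient rule, and the last regime has a further two-case analysis.
We replace these steps as follows:
\begin{enumerate}[label=(\Roman*),leftmargin=2.5em,itemsep=2pt]
\item \textbf{One conditional variance.}
Given the context and the fitted model, a summand of the estimator is a shift of its weighted residual.
Equating their variances gives the MSE formula, with no cross terms to compute.

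\item \textbf{Three coefficients.}
The local objective is a quadratic Bernstein polynomial in the fraction of observations that are annotations.
Its coefficients can be read from its definition, and their differences give both the threshold and the regimes.

\item \textbf{Batches and coupling.}
The same coefficients give the exact break-even batch size.
Restoring the cross-action term changes only the three coefficients.
\end{enumerate}

\section{Related Work}

For a fixed reward model, Dud\'ik et al.~\citep{dudik2011,dudik2014} obtain the variance of the doubly robust estimator from the second moment of one summand.
Jiang and Li~\citep[Theorem~1]{jiang2016} split it into context, action, and reward contributions.
Mandyam et al.~\citep{mandyam2024} introduce the annotated estimator studied here, prove it unbiased, and analyze its variance with a random reward model.
The shortest earlier route to the MSE formula that we know proves the three-part split and then averages the action part over the model.
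We keep the standard reduction to one summand and the use of conditional variance, but never separate action noise from reward noise.

Combining an unbiased sample with a biased one is also well studied.
Chen et al.~\citep[\S3.1]{chen2015} write the risk of a weighted mean as a quadratic in its weight, with pooling as one choice of weight.
Jain et al.~\citep{jain2024} compare pooling and optimal weighting for surrogate data.
In these works the weight is optimized at fixed sample sizes, and the quadratic is convex.
Here the weight is tied to the annotation count, so the quadratic can also be concave.

That a polynomial in Bernstein form follows the shape of its coefficient sequence is classical; see Farouki~\citep{farouki2012}.
Lemma~\ref{lem:three} is the degree-two case, and we include its proof.
Our contribution is to recognize this form in the annotation objective.

\section{Problem Formulation}
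\label{sec:problem}

We use the model of~\citep{xiang2026}.
Contexts $s$ and actions $a$ range over finite sets.
The evaluation sample consists of $N$ independent records $(s_i,a_i,r_i)$, with $s_i\sim d_0$ and $a_i\sim\pi_b(\cdot|s_i)$.
A reward at $(s,a)$ has mean $\mu(s,a)$ and finite variance $\sigma^2(s,a)$.
The behavior policy $\pi_b$ is known and is positive wherever the target policy $\pi_e$ is positive (common support).
Put $\rho(s,a)=\pi_e(a|s)/\pi_b(a|s)$, with $\rho=0$ where $\pi_e=0$.
We want to estimate
\[
v=\sum_s d_0(s)v(s),\qquad\text{where}\quad v(s)=\sum_a\pi_e(a|s)\mu(s,a).
\]

At each pair $(s,a)$, the reward model is fitted to $n_f(s,a)$ factual rewards and $n_k(s,a)$ annotations from each source $k=1,\dots,K$.
We omit the argument $(s,a)$ when it is clear.
An annotation from source $k$ has mean $\mu+\varepsilon_k$ and finite variance $\sigma^2+\Delta_k$.
The counts are fixed, and $\mathbf n=(n_k(s,a))_{k,s,a}$ is the allocation.
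The fitting rewards and annotations are independent of one another and of the evaluation sample.

The model $\hat r(s,a)$ is the average of the $m=n_f+\sum_k n_k$ observations at $(s,a)$.
Its entries are therefore independent, with bias and variance
\[
B=\frac{\sum_k n_k\varepsilon_k}{m},
\qquad
W=\frac{n_f\sigma^2+\sum_k n_k(\sigma^2+\Delta_k)}{m^2}.
\]
If $m=0$, the entry is a fixed default $r_0$, so that $B=r_0-\mu$ and $W=0$.
With $\hat r(s,\pi_e)=\sum_a\pi_e(a|s)\hat r(s,a)$, the $\mathrm{DM}^+\text{-}\mathrm{IS}$ estimator~\citep{mandyam2024} is
\begin{equation}
\label{eq:estimator}
\hat v=\frac1N\sum_{i=1}^N\Bigl[\hat r(s_i,\pi_e)+\rho(s_i,a_i)\bigl(r_i-\hat r(s_i,a_i)\bigr)\Bigr].
\end{equation}
We write $\MSE(\mathbf n)=\E[(\hat v-v)^2]$.

\section{Objective Function from One Conditional Variance}

For each pair, define $\eta=1-\pi_b(a|s)$ and
\[
\alpha_1=d_0(s)\pi_b(a|s)\rho(s,a)^2,
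\qquad
\alpha_3=\eta\alpha_1=\alpha_1-d_0(s)\pi_e(a|s)^2.
\]
Let $\mathcal B_s=\sum_a\pi_e(a|s)B(s,a)$.
The first result identifies the quantity that an allocation should minimize.

\begin{theorem}[{Mean and MSE; \citep[Theorem~1]{xiang2026}}]
\label{thm:mse}
For every allocation $\mathbf n$, we have $\E\hat v=v$ and $\MSE(\mathbf n)=C_0+J(\mathbf n)/N$, where
\[
J=\underbrace{\sum_{s,a}\alpha_1B^2}_{J_1}
-\underbrace{\sum_s d_0(s)\mathcal B_s^2}_{J_2}
+\underbrace{\sum_{s,a}\alpha_3W}_{J_3},
\]
and $C_0=\bigl(\Var_{s\sim d_0}v(s)+\sum_{s,a}\alpha_1\sigma^2\bigr)/N$ does not depend on $\mathbf n$.
\end{theorem}

The theorem holds in particular for allocations that satisfy budget and capacity constraints.
The negative term $-J_2$ comes from the squared mean that is subtracted in computing the conditional variance of the weighted residual.
The proof is in Appendix~\ref{app:mse}.

\section{Annotation Value: Coefficients, Thresholds, and Regimes}

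We first rewrite the objective of one pair as a weighted average and obtain the threshold (\S\ref{sec:threshold}).
We then read off the regimes (\S\ref{sec:regimes}) and restore the coupling between actions (\S\ref{sec:coupled}).

\subsection{Local Objective and Annotation Threshold}
\label{sec:threshold}

As in~\citep{xiang2026}, fix a pair with $n_f>0$ and $\alpha_1>0$, and give it $n$ annotations from a single source with bias $\varepsilon$ and variance $\sigma_g^2=\sigma^2+\Delta$.
The local objective is the pair's contribution to $J_1+J_3$, viewed as a function of real $n\ge0$:
\[
\phi(n)=\frac{\alpha_3n_f\sigma^2+\alpha_3n\sigma_g^2+\alpha_1n^2\varepsilon^2}{(n_f+n)^2}.
\]
Matching the three terms of the numerator with those of $(n_f+n)^2=n_f^2+2n_fn+n^2$ gives
\begin{equation}
\label{eq:average}
\phi(n)=\frac{n_f^2\,p_0+2n_fn\,p_1+n^2\,p_2}{(n_f+n)^2},
\end{equation}
where
\begin{equation}
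\label{eq:coefficients}
p_0=\frac{\alpha_3\sigma^2}{n_f},\qquad
p_1=\frac{\alpha_3\sigma_g^2}{2n_f},\qquad
p_2=\alpha_1\varepsilon^2.
\end{equation}
Thus $\phi$ is an average of three fixed numbers, and the weight moves from $p_0$ through $p_1$ to $p_2$ as $n$ grows.

\begin{lemma}[Three coefficients]
\label{lem:three}
Let $f(n)$ be the right-hand side of~\eqref{eq:average}, for arbitrary real $p_0,p_1,p_2$.
Then $f(0)=p_0$, $\lim_{n\to\infty}f(n)=p_2$, and for $n>0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $f(n)-f(0)$ has the sign of $2n_f(p_1-p_0)+n(p_2-p_0)$;
\item $f'(n)$ has the sign of $n_f(p_1-p_0)+n(p_2-p_1)$.
\end{enumerate}
\end{lemma}

Part~(a) decides whether a batch of any size is better than no annotation.

\begin{theorem}[{Threshold; the case $n=1$ is \citep[Theorem~3]{xiang2026}}]
\label{thm:threshold}
For $n>0$, we have $\phi(n)\le\phi(0)$ exactly when
\begin{equation}
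\label{eq:threshold}
\varepsilon^2\le\eta\left(\frac{\sigma^2}{n_f}+\frac{\sigma^2-\Delta}{n}\right),
\end{equation}
and the same holds with both inequalities strict.
In particular, $\phi(1)\le\phi(0)$ exactly when $\varepsilon^2\le\eta\bigl((n_f+1)\sigma^2/n_f-\Delta\bigr)$.
If $\Delta\ge(n_f+1)\sigma^2/n_f$ and $\varepsilon\ne0$, then $\phi(1)>\phi(0)$.
\end{theorem}

For $\eta>0$, larger batches relax the threshold when $\Delta>\sigma^2$ and tighten it when $\Delta<\sigma^2$.
The proofs are in Appendices~\ref{app:three} and~\ref{app:threshold}.

\subsection{Four Regimes as Four Orderings}
\label{sec:regimes}

Xiang et al.\ classify $\phi$ by the signs of
\[
\mathfrak a=2\alpha_1\varepsilon^2n_f-\alpha_3\sigma_g^2,
\qquad
\mathfrak b=\alpha_3n_f(\Delta-\sigma^2).
\]
Up to positive factors, these are the successive differences of the coefficients:
\begin{equation}
\label{eq:differences}
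\mathfrak b=2n_f^2(p_1-p_0),\qquad \mathfrak a=2n_f(p_2-p_1).
\end{equation}

\begin{theorem}[{Four regimes; \citep[Theorem~4]{xiang2026}}]
\label{thm:regimes}
The limit of $\phi$ at infinity is $\alpha_1\varepsilon^2$.
If $\mathfrak a=\mathfrak b=0$, then $\phi$ is constant.
Otherwise exactly one of the following holds, and all monotonicity is strict.
\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=3em,itemsep=2pt]
\item $\mathfrak a,\mathfrak b\ge0$, and $\phi$ increases on $[0,\infty)$.
\item $\mathfrak b<0<\mathfrak a$, and $\phi$ decreases to its unique minimum and increases afterward. The minimum is at
\[
n^*=\frac{\eta n_f(\sigma^2-\Delta)}{2\varepsilon^2n_f-\eta\sigma_g^2}.
\]
\item $\mathfrak a,\mathfrak b\le0$, and $\phi$ decreases on $[0,\infty)$.
\item $\mathfrak a<0<\mathfrak b$, and $\phi$ increases to its unique maximum and decreases afterward. The maximum is at
\[
\bar n=\frac{\eta n_f(\Delta-\sigma^2)}{\eta\sigma_g^2-2\varepsilon^2n_f}.
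\]
Some annotation count satisfies $\phi(n)<\phi(0)$ exactly when $\varepsilon^2<\eta\sigma^2/n_f$.
\end{enumerate}
\end{theorem}

In words, $\phi$ rises and falls as the sequence $p_0,p_1,p_2$ does (Table~\ref{tab:regimes}).
The proof, in Appendix~\ref{app:regimes}, also locates the break-even point whose existence is shown in~\citep{xiang2026}.
When improvement is possible in Regime~(IV), the improving counts are exactly
\begin{equation}
\label{eq:breakeven}
n>\frac{\eta n_f(\Delta-\sigma^2)}{\eta\sigma^2-n_f\varepsilon^2}.
\end{equation}

\begin{table}[ht]
\centering
\caption{The regimes in terms of the coefficients, when these are not all equal.}
\label{tab:regimes}
\smallskip
\begin{tabular}{cll}
\toprule
\textbf{Regime} & \textbf{Coefficients} & \textbf{Shape of the objective}\\
\midrule
I & $p_0\le p_1\le p_2$ & rises\\
II & $p_1<\min\{p_0,p_2\}$ & falls, then rises\\
III & $p_0\ge p_1\ge p_2$ & falls\\
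IV & $p_1>\max\{p_0,p_2\}$ & rises, then falls; drops below its start iff $p_2<p_0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From the Local to the Coupled Objective}
\label{sec:coupled}

The regimes in~\citep{xiang2026} concern $\phi$, which leaves out $J_2$.
That term also has the form~\eqref{eq:average}, so it needs no new argument.

\begin{corollary}[Regimes with coupling]
\label{cor:coupled}
In the setting of \S\ref{sec:threshold}, hold the allocation at all other pairs fixed.
Put $b=\sum_{a'\ne a}\pi_e(a'|s)B(s,a')$ and $c=b+\pi_e(a|s)\varepsilon$.
Up to an additive constant, $J$ as a function of $n$ has the form~\eqref{eq:average} with coefficients
\[
p_0-d_0(s)b^2,\qquad p_1-d_0(s)bc,\qquad p_2-d_0(s)c^2.
\]
With these coefficients, Lemma~\ref{lem:three}(a,b) and Table~\ref{tab:regimes} apply to $J$.
\end{corollary}

The full MSE therefore has the same four possible shapes along one pair, although the other actions can change which shape occurs.
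The proof is in Appendix~\ref{app:coupled}.

\section{Conclusion}

We reproved the MSE formula, the first-annotation threshold, and the four regimes of Xiang et al.\ from one variance identity and one weighted average.
The proofs use no outside result beyond elementary probability and calculus.
They also give explicit batch thresholds and extend the regimes to the coupled objective.

\textbf{Limitations and future work.}
The simplification is largest for the threshold and regimes; for the MSE formula, it shortens a standard conditioning argument.
We do not revisit the profile-estimation bound or the allocation algorithm of~\citep{xiang2026}.
Corollary~\ref{cor:coupled} varies one pair at a time, and it remains to be seen whether the coefficient description helps with joint allocation under a budget.

\appendix

\section{Derivation of the Objective Function}
\label{app:mse}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
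Let $(S,A,R)$ be one evaluation record, and put
\[
U=\rho(S,A)\bigl(R-\hat r(S,A)\bigr),\qquad
Y=\hat r(S,\pi_e)+U,\qquad
D(s)=\hat r(s,\pi_e)-v(s).
\]
The record is independent of $\hat r$, and $\pi_b\rho=\pi_e$ by common support.
Hence $\E[U\mid S,\hat r]=-D(S)$ and $\E[Y\mid S,\hat r]=v(S)$.
Given $\hat r$, the summands of~\eqref{eq:estimator} are thus independent copies of $Y$ with mean $v$.
So $\E\hat v=v$ and $N\MSE(\mathbf n)=\E[(Y-v)^2]$.

Given $(S,\hat r)$, the variables $Y-v$ and $U$ differ by a constant, so they have the same variance:
\[
\E[(Y-v)^2\mid S,\hat r]-(v(S)-v)^2=\E[U^2\mid S,\hat r]-D(S)^2.
\]
Taking expectations gives
\begin{equation}
\label{eq:shift}
N\MSE(\mathbf n)=\Var v(S)+\E[U^2]-\E[D(S)^2].
\end{equation}
Given $(S,A)=(s,a)$, the residual $R-\hat r(s,a)$ has mean $-B$ and variance $\sigma^2+W$.
Since the entries of $\hat r$ are independent, $D(s)$ has mean $\mathcal B_s$ and variance $\sum_a\pi_e(a|s)^2W$.
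Therefore
\[
\E[U^2]=\sum_{s,a}\alpha_1(B^2+\sigma^2+W),
\qquad
\E[D(S)^2]=\sum_s d_0(s)\Bigl(\mathcal B_s^2+\sum_a\pi_e(a|s)^2W\Bigr).
\]
Substituting into~\eqref{eq:shift} and using $\alpha_1-d_0(s)\pi_e(a|s)^2=\alpha_3$ gives $NC_0+J_1-J_2+J_3$.
\end{proof}

\section{Threshold and Regimes for One Annotation Source}

\subsection{Proof of Lemma~\ref{lem:three} (Three Coefficients)}
\label{app:three}

The weights in~\eqref{eq:average} sum to one, so subtracting $f(0)=p_0$ from $f$ subtracts it from each coefficient.
The numerator becomes $n[2n_f(p_1-p_0)+n(p_2-p_0)]$, which proves~(a).

Let $t=n/(n_f+n)$, which has positive derivative in $n$ and tends to $1$.
Then
\[
f=(1-t)^2p_0+2t(1-t)p_1+t^2p_2,
\qquad
\frac12\frac{df}{dt}=(1-t)(p_1-p_0)+t(p_2-p_1).
\]
The first identity gives the limit.
The second gives~(b), because $(1-t,t)$ is a positive multiple of $(n_f,n)$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold} (Threshold)}
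\label{app:threshold}

By Lemma~\ref{lem:three}(a) and~\eqref{eq:coefficients}, $\phi(n)-\phi(0)$ has the sign of
\[
\alpha_3(\Delta-\sigma^2)+n\bigl(\alpha_1\varepsilon^2-\alpha_3\sigma^2/n_f\bigr).
\]
Dividing by $n\alpha_1>0$ gives~\eqref{eq:threshold} and its strict form.
Setting $n=1$ gives the first-annotation threshold.
If $\Delta\ge(n_f+1)\sigma^2/n_f$, its right-hand side is nonpositive, so it fails for every $\varepsilon\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:regimes} (Four Regimes)}
\label{app:regimes}

By Lemma~\ref{lem:three} and~\eqref{eq:differences}, the limit is $p_2=\alpha_1\varepsilon^2$, and $\phi'(n)$ has the sign of $\mathfrak b+\mathfrak an$ for $n>0$.
This settles the constant case and Regimes~(I) and~(III).
In the other two regimes, the sign changes once, from that of $\mathfrak b$ to that of $\mathfrak a$, at $n=-\mathfrak b/\mathfrak a$.
Cancelling $\alpha_1$ in this ratio gives $n^*$ and $\bar n$.

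In Regime~(IV), $\mathfrak b>0$ means $\eta(\sigma^2-\Delta)<0$, so the right-hand side of~\eqref{eq:threshold} increases strictly to $\eta\sigma^2/n_f$.
It exceeds $\varepsilon^2$ for some $n$, real or integer, exactly when $\varepsilon^2<\eta\sigma^2/n_f$.
In that case, solving the strict form of~\eqref{eq:threshold} for $n$ gives~\eqref{eq:breakeven}. \qed

\subsection{Proof of Corollary~\ref{cor:coupled} (Regimes with Coupling)}
\label{app:coupled}

Up to a term independent of $n$, $J$ equals $\phi(n)-d_0(s)\mathcal B_s^2$.
Since $B(s,a)=n\varepsilon/(n_f+n)$, we have $\mathcal B_s=(n_fb+nc)/(n_f+n)$.
Its square has the form~\eqref{eq:average} with coefficients $b^2,bc,c^2$.
Subtracting gives the stated coefficients, and Lemma~\ref{lem:three} gives the shapes in Table~\ref{tab:regimes}. \qed

\end{document}
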